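# The Maximum Symbol Rate of Amplitude-Modulated Soliton Trains Confined at All Distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Capacity bounds based on the noncentral chi-channel count bits per soliton and assume that the solitons do not interact. We determine how closely they can be packed. The signals are exact zero-frequency multi-solitons of the Manakov equation with $n-1$ components, with i.i.d. continuous amplitudes bounded away from zero. In a long frame, all but a vanishing fraction of the energy must stay inside the frame at every distance of a noiseless fibre. For amplitudes at most $b$, the supremum of the symbol rate is $(n-1)b/(n\pi)$, even if timings, phases and polarisations depend on the data. A second polarisation therefore gains a factor of exactly $4/3$, and no number of modes doubles the rate. For one polarisation, or a fixed pattern of orthogonal polarisations, we also find the exact limit for each admissible amplitude law, and under mean-amplitude and root-mean-square bandwidth constraints. An explicit modulator approaches all these limits. Under gated and filtered in-line noise, an isolated frame carries at least $\frac12\log\mathrm{SNR}-C$ per symbol in the limit of vanishing noise, where $C$ depends on neither the frame length nor the distance.

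## I. Introduction

Propagation in an ideal optical fibre is described by the nonlinear Schrödinger equation (NSE) for one polarisation and by the Manakov equation (ME) for two. Both conserve the eigenvalues of the nonlinear Fourier transform, which can therefore carry data [2], [3]. The simplest such format modulates only the soliton amplitudes.

Shevchenko *et al.* [1] modelled this format by a noncentral chi-channel with $2n$ degrees of freedom, where $n=2$ for the NSE and $n=3$ for the ME. They obtained $\frac12\log\rho+O(1)$ per soliton at signal-to-noise ratio (SNR) $\rho$. That channel is a degraded real Gaussian channel of SNR $2\rho$, so only the constant can be improved. A larger gain must come from sending more solitons per second. This lies outside the model, which requires well-separated pulses. Memory effects, and rates per unit time and bandwidth, are left open in [1].

Time-normalised rates for separated solitons or small groups of solitons were studied in [3]–[5]. The closest work in communications is by Span *et al.* [6]. They minimised the time-bandwidth product numerically for two and three scalar solitons and conjectured a lower bound for more. Their approximation of the pulse duration contains the logarithmic sum that appears below, evaluated at the smallest eigenvalue. Their definition of bandwidth differs from ours, and we do not address that conjecture. Low-noise rates in terms of scattering data, including the effect of eigenvalue ordering, are considered in [7]. Unequal amplitudes [8] and alternating polarisations [9] are classical ways of weakening interactions.

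The closest work in physics is the theory of soliton gases. For the NSE, El and Tovbis [10] derived a dispersion relation from a limit of finite-gap solutions. Its densest bound state is the condensate with the Weyl distribution (see also [11], [12]). This theory predicts the value of our threshold for $n=2$. Doyon [13] recently gave rigorous results on soliton positions in Korteweg–de Vries multi-solitons. We are not aware of an earlier sharp converse over all norming constants, or of a sharp rate limit for the ME.

The first contribution of this paper is such a converse, for radiation-free trains that remain confined at all distances. Under a peak-amplitude constraint it is sharp for every $n$, with arbitrary data-dependent polarisations. The second contribution is a matching construction in which each symbol stays exponentially localised around its own slot at all distances. The third is that this construction keeps the growth $\frac12\log\rho$ found in [1], for the waveform channel with all interactions included, as the noise vanishes.

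## II. Continuous-time Channel Model

### A. The Propagation Equation

Let $n\ge2$ and $d=n-1$. In the units of [1], the field $\mathbf q(z,t)\in\mathbb C^d$ obeys

$$\imath\mathbf q_z+\tfrac12\mathbf q_{tt}+\|\mathbf q\|^2\mathbf q=\sqrt D\,\mathcal H\mathbf n .\tag{1}$$

Here $\mathbf n$ is circular white Gaussian noise of unit intensity. The operator $\mathcal H$ is any linear contraction of $L^2(\mathbb R;\mathbb C^d)$ that is Hilbert–Schmidt into $H^1$. An example is a time gate followed by a low-pass filter, both arbitrarily wide.

The output is the mild solution $\mathbf y=\mathbf q(Z,\cdot)$, with $\mathbf y=0$ by convention if the solution does not reach $Z$. As in [1], $\sigma_N^2=DZ/2$. Noise enters only in Theorem 5; elsewhere $D=0$. Logarithms are natural.

### B. Multi-Soliton Solutions

We recall the dressing construction [17], [18]. Let $A_1,\dots,A_K$ be distinct positive numbers, and put

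$$B_k(\zeta)=\frac{\zeta-A_k}{\zeta+A_k},\qquad \beta(a,a')=\frac{a+a'}{|a-a'|},\qquad \beta_{kl}=\beta(A_k,A_l).$$

Given nonzero vectors $v_k$, define matrix functions for $S\subset[K]=\{1,\dots,K\}$ by

$$\chi_\emptyset=I,\qquad \chi_{S\cup\{k\}}(\zeta)=\big(I+(B_k(\zeta)-1)P\big)\chi_S(\zeta),\tag{2}$$

where $P$ is the orthogonal projector onto $\chi_S(A_k)v_k$. The result does not depend on the order of the steps, and

$$\chi_S(A_k)v_k=0\ \ (k\in S),\qquad \chi_S(-\bar\zeta)^*=\chi_S(\zeta)^{-1},\qquad \det\chi_S=\prod_{k\in S}B_k .$$

In the half-plane $\mathbb H=\{\operatorname{Re}\zeta>0\}$, the singular values of the factor in (2) lie in $[|B_k|,1]$.

Let $\Gamma_{jk}=2\sqrt{A_jA_k}\,v_j^*v_k/(A_j+A_k)$. One dressing step replaces this positive definite matrix by a Schur complement. Its principal minors therefore satisfy

$$\det\Gamma_{S\cup\{k\}}=\|\chi_S(A_k)v_k\|^2\det\Gamma_S,\qquad k\notin S.\tag{3}$$

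Index the coordinates of $\mathbb C^n$ by $0,\dots,d$, let $J=\operatorname{diag}(1,0,\dots,0)$, and take

$$v_k=(\phi_k,\mathbf p_k),\qquad \phi_k=\exp\big(A_k(t-\tau_k)+\imath\theta_k+\imath A_k^2z/2\big),\tag{4}$$

with real $\tau_k,\theta_k$ and unit vectors $\mathbf p_k\in\mathbb C^d$. Then $\chi=\chi_{[K]}$ satisfies

$$\chi_t=(\zeta J+Q)\chi-\zeta\chi J,\qquad Q=\begin{pmatrix}0&\mathbf q^T\\-\bar{\mathbf q}&0\end{pmatrix},\tag{5}$$

and $\mathbf q$ solves the noiseless equation (1). This is the general $K$-soliton with amplitudes $A_k$ and zero frequencies. For $K=1$ and $z=0$ it equals $\bar{\mathbf p}e^{\imath\theta}A\operatorname{sech}A(t-\tau)$.

The $A_k$ are the eigenvalues in $\mathbb H$ of

$$\psi_t=\big(\zeta(J-\tfrac12I)+Q\big)\psi,\tag{6}$$

and the waveform at any $z$ determines the unordered set of pairs $(A_k,\tau_k)$. We also use the standard identities

$$\int_{-\infty}^t\|\mathbf q\|^2=\partial_t\log\det\Gamma,\qquad \int\|\mathbf q\|^2=2\sum_kA_k,\qquad \int\big(\|\mathbf q_t\|^2-\|\mathbf q\|^4\big)=-\frac23\sum_kA_k^3 .\tag{7}$$

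The waveform splits into $K$ pulses even when the solitons overlap. Let $\Pi_k$ be the residue of $M=\chi J\chi^{-1}$ at $A_k$. The residue at $-A_k$ is $-\Pi_k^*$, and $M=J+Q/\zeta+O(\zeta^{-2})$. Hence

$$\mathbf q=\sum_{k=1}^K\mathbf s_k,\qquad (\mathbf s_k)_i=(\Pi_k-\Pi_k^*)_{0i}.\tag{8}$$

## III. Amplitude-modulated Trains

### A. Input Laws and Modulators

The amplitudes $\mathbf A=(A_1,\dots,A_K)$ are i.i.d. with law $\mu$, and $\rho=\mathbb E[A]/\sigma_N^2$. We call $\mu$ *admissible* if it is supported in $[\hat a,\infty)$ for some $\hat a>0$, has all moments finite, and has a density $p$ with $ap(a)$ bounded. The four continuous inputs of [1] are admissible once the cutoff $\hat a$ discussed there is imposed.

Since $\beta(a,a')=|\coth(\frac12\log(a/a'))|$ and $\log A$ has a bounded density,

$$C_0=\sup_{a>0}\mathbb E\big[\beta(a,A)^{1/2}\big]<\infty .\tag{9}$$

Define the continuous function $U$ and the finite threshold $T_n^*$ by

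$$U(a)=\mathbb E[\log\beta(a,A)],\qquad T_n^*(\mu)=\frac n{n-1}\sup_{a>0}\frac{U(a)}a .\tag{10}$$

A *modulator* chooses, for each $K$, the parameters $(\tau_k,\theta_k,\mathbf p_k)$ as measurable functions of $\mathbf A$. It *has symbol period* $T_s$ if the leaked energy

$$\Lambda_K=\sup_{z\ge0}\int_{t\notin[0,KT_s]}\|\mathbf q(z,t)\|^2dt$$

satisfies $\Lambda_K/K\to0$ in probability. No separation between pulses is required.

A modulator is *fixed-axis* if each $\mathbf p_k$ is a standard basis vector that does not depend on $\mathbf A$. For $n=2$ this is no restriction, because a scalar $\mathbf p_k$ can be absorbed in $\theta_k$.

### B. Bandwidth

We use the virial argument for bound states, as in [14]. Equation (1) gives

$$\partial_z^2\int t^2\|\mathbf q\|^2=\int\big(2\|\mathbf q_t\|^2-\|\mathbf q\|^4\big).$$

Only the phases in (4) change with $z$, so the left side has zero average over distance. By (7), the distance average of $\int\|\mathbf q_t\|^2$ is then $\frac23\sum_kA_k^3$. For every modulator, the root-mean-square (RMS) frequency of the distance-averaged spectrum thus tends, as $K\to\infty$, to

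$$W=\frac1{2\pi}\sqrt{\frac{\mathbb E[A^3]}{3\,\mathbb E[A]}} .$$

## IV. Main Results

Throughout, $\mu$ is admissible. The first two lemmas bound the symbol period from below.

**Lemma 1.** *If a modulator has symbol period $T_s$, then $U(a)\le aT_s$ for all $a>0$. If it is fixed-axis, then $T_s\ge T_n^*(\mu)$.*

*Proof:* See Appendix A.

**Lemma 2.** *Let $\mu$ have bounded support. Every modulator with symbol period $T_s$, whatever its polarisations, satisfies*

$$T_s\,\mathbb E[A^{-1}]\ge\frac n{n-1}\,\mathbb E\big[A^{-2}U(A)\big].\tag{11}$$

*Proof:* See Appendix B.

The construction cycles through the polarisation axes and compensates every pairwise timing shift. Write $l\equiv k$ for congruence modulo $d$, and let $\iota_k\in\{1,\dots,d\}$ satisfy $\iota_k\equiv k$. Set

$$\mathbf p_k=e_{\iota_k},\qquad\theta_k=0,\qquad \tau_k=kT_s-\frac1{A_k}\sum_{l<k}\log\beta_{kl}+\frac1{A_k}\sum_{l>k,\ l\equiv k}\log\beta_{kl}.\tag{12}$$

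**Theorem 3.** *Let $T_s>T_n^*(\mu)$. There are constants $c,C>0$, depending only on $\mu,n,T_s$, with the following property. For every $K$ there are random variables $L_k\ge0$ with $\mathbb E[L_k^2]\le C$ such that the pulses of the modulator (12) satisfy*

$$\|\mathbf s_k(z,t)\|\le\exp\big(L_k-c|t-kT_s|\big)\quad\text{for all }k,z,t.\tag{13}$$

*Moreover, $\Lambda_K$ is bounded in probability. In particular, this modulator has symbol period $T_s$.*

*Proof:* See Appendix C.

Thus $T_n^*(\mu)$ is exactly the infimum of the symbol periods of fixed-axis modulators. We now optimise over $\mu$.

**Theorem 4.** *(a) Over all admissible laws on $(0,b]$ and all modulators,*

$$\sup\frac1{T_s}=\frac{n-1}{n}\,\frac b\pi .\tag{14}$$

*(b) Every fixed-axis modulator, and hence every modulator for the NSE, satisfies*

$$\frac1{T_s}\le\frac{n-1}n\,\frac{4\,\mathbb E[A]}{\pi^2},\qquad \frac1{T_s}\le\frac{n-1}n\,4W .\tag{15}$$

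*Both constants are optimal.*

*Proof:* For a measure $\nu$ on $\mathbb H$, let

$$G\nu(\zeta)=\int\log\left|\frac{\zeta+\bar\xi}{\zeta-\xi}\right|d\nu(\xi),\qquad \mathcal Q(\nu)=\int|\zeta|^{-2}G\nu\,d\nu .$$

In particular $U=G\mu$. The Weyl measure is $d\omega_b=a\,da/(\pi\sqrt{b^2-a^2})$ on $(0,b)$. It has mass $b/\pi$, and

$$G\omega_b=\operatorname{Re}\big(\zeta-\sqrt{\zeta^2-b^2}\big),\qquad G(a^{-2}\omega_b)=\frac1b\operatorname{Re}\arcsin\frac b\zeta .\tag{16}$$

These formulas follow by expanding in $1/\zeta$ and continuing harmonically. On $(0,b]$ the two potentials equal $a$ and $\pi/(2b)$, and $\mathcal Q(\omega_b)=1/2$. Put $m=n/((n-1)T_s)$ and $f=m\mu$.

(a) Inequality (11) reads $\mathcal Q(f)\le\int a^{-1}df$. The form $\mathcal Q$ is nonnegative on the signed measures used here (Lemma 6 in Appendix B). Therefore

$$0\le\mathcal Q(f-\omega_b)=\mathcal Q(f)-\int a^{-1}df-\frac{\pi m}{2b}+\frac12\le\frac12-\frac{\pi m}{2b}.$$

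So $m\le b/\pi$, which is the upper bound in (14).

(b) By Lemma 1, $Gf(a)\le a$ for all $a>0$. Integrate this against $a^{-2}\omega_v$, for any $v>0$, and use (16). The result is

$$\mathbb P[A\sin\vartheta\le v]\le\frac v{\pi m},$$

where $\vartheta$ is independent and uniform on $[0,\pi/2]$. Hence $\frac2\pi\mathbb E[A]=\mathbb E[A\sin\vartheta]\ge\pi m/2$, which is the first bound.

Integrating against $\omega_v$ instead gives

$$\mathbb P\big[\tilde A^2(1-R^2)\le v^2\big]\le\frac{v^2}{4m\,\mathbb E[A]},$$

where $\tilde A$ has law $a\,d\mu/\mathbb E[A]$ and $R$ is independent and uniform on $[0,1]$. Taking means, $\frac23\mathbb E[A^3]/\mathbb E[A]\ge2m\,\mathbb E[A]$. Thus $(2\pi W)^2\ge m\,\mathbb E[A]\ge\pi^2m^2/4$, which is the second bound.

For sharpness, restrict $\omega_b$ to $[\epsilon,b-\epsilon]$ and divide by its mass $m_\epsilon$. This law is admissible and has $U(a)\le a/m_\epsilon$. Theorem 3 then gives every symbol rate below $(n-1)m_\epsilon/n$. As $\epsilon\to0$ we have $m_\epsilon\to b/\pi$, $\mathbb E[A]\to\pi b/4$ and $W\to b/(4\pi)$, so all three bounds are approached. ∎

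The last result restores the noise.

**Theorem 5.** *Let $T_s>T_n^*(\mu)$ and use the modulator (12) on the channel (1). There is a constant $C$, depending only on $\mu,n,T_s$, such that for every $K$, $Z$ and $\mathcal H$,*

$$\liminf_{D\to0}\left[\frac1K I(\mathbf A;\mathbf y)-\frac12\log\rho\right]\ge-C .$$

*Proof:* See Appendix D.

**Example 1.** By (15), the limiting symbol rate is $2W$ for the NSE and $8W/3$ for the fixed-axis ME. Divide the mutual information in Theorem 5 by the frame duration $KT_s$. The coefficient of $\log\rho$ can then be brought arbitrarily close to $W$ and $4W/3$, respectively. If all solitons share one polarisation, as in [1], the ME reduces to the NSE and the factor $4/3$ is lost.

**Example 2.** For the truncated Rayleigh input of [1], $A-\hat a$ is exponential with some mean $s$. For any admissible law,

$$2\,\mathbb E[A^{-1}]\le\sup_a\frac{U(a)}a\le2\,\mathbb E[A^{-1}]+O(\|p\|_\infty).$$

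The lower bound is the limit $a\to0$. For the upper bound, use $\log\beta(a,A)=2a/A+O(a^3/A^3)$ when $A\ge2a$, and bound the density by $\|p\|_\infty$ in the remaining integrals. Consequently, for $\hat a\le s$,

$$T_n^*=\frac{2n}{(n-1)s}\Big(\log\frac s{\hat a}+O(1)\Big).$$

For large $sT_s$ the critical cutoff is therefore of order $s\exp\big(-\frac{n-1}{2n}sT_s\big)$. It is positive, but exponentially smaller than the cutoff of order $1/T_s$ that [1] needs for its memoryless model.

## V. Conclusions

Under a peak-amplitude constraint, the maximum symbol rate of confined amplitude-modulated soliton trains is proportional to $(n-1)/n$. The number of polarisations, which does not affect the high-SNR rate per soliton in [1], does affect the rate per second. The limit is approached by an explicit train whose pulses stay localised at all distances.

The converses do not cover radiation, nonzero soliton frequencies, or confinement over one prescribed distance. Theorem 5 is a lower bound for an isolated frame. Its constant is uniform in $K$ and $Z$, but the SNR at which it takes effect may depend on both. Whether (15) holds for arbitrary polarisations when $n\ge3$ remains open.

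## Appendix A: Proof of Lemma 1

The idea of replacing a determinant by its largest term is due to Lax and Levermore [15].

Let $\Theta_S$ be the $d\times d$ product (2) built from the vectors $\mathbf p_k$. Put

$$x_k(S)=\sum_{l\in S\setminus\{k\}}\log\beta_{kl},\qquad y_k(S)=-\log\|\Theta_{S\setminus\{k\}}(A_k)\mathbf p_k\| .$$

By the singular value bounds for (2), both increase with $S$, and $0\le y_k\le x_k$.

*Step 1: a typical sample.* Take all amplitudes from one i.i.d. sequence. Given $A_k$, the variables $\log\beta_{kl}$ are i.i.d., and by (9) each of their moments is bounded uniformly. Sixth-moment bounds and the Borel–Cantelli lemma show that, for any deterministic sets $\mathcal A\subset[K]$ (one for each $K$), almost surely

$$\max_k\big|x_k(\mathcal A)-|\mathcal A|U(A_k)\big|=o(K),\qquad \max_k\sum_{l\ne k}\log^2\beta_{kl}=O(K).\tag{17}$$

Likewise, each rational interval $\mathcal I$ contains $\mu(\mathcal I)|\mathcal A|+o(K)$ of the amplitudes indexed by $\mathcal A$. We use $\mathcal A=[K]$ and, for a fixed-axis modulator, the indices of a most frequently used axis.

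Fix a sample with these properties, for which the $A_k^2$ are rationally independent and $\Lambda_K=o(K)$ along a subsequence. We work along that subsequence. By Kronecker's theorem, the phases in (4) are dense in the torus as $z$ varies. The leaked energy is thus at most $\Lambda_K$ for every choice of phases.

*Step 2: the largest term.* Write $\Gamma=X+Y$, where $X$ is built from the scalars $\phi_k$ and $Y$ from the vectors $\mathbf p_k$. Both are positive definite. Let

$$\ell_S(t)=\tfrac12\log(\det X_S\det Y_{S^c}),\qquad \ell=\max_S\ell_S,\qquad F(t)=\max_{\text{phases}}\tfrac12\log\det\Gamma .$$

The function $\ell_S$ does not depend on the phases and is affine with slope $\sum_{k\in S}A_k$. Expand

$$\det\Gamma=\sum_{|S|=|S'|}\pm\det X_{S,S'}\det Y_{S^c,S'^c}.$$

By Cauchy–Schwarz, each term has modulus at most $e^{\ell_S+\ell_{S'}}$. Averaging over the phases leaves $\sum_Se^{2\ell_S}$. Hence

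$$\ell\le F\le\ell+K\log2 .$$

Let $h=\sqrt K$. Let $S_0$ maximise $\ell_S(-h)$ and let $S_1$ maximise $\ell_S(KT_s+h)$. By (7), $F(0)-F(-h)\le h\Lambda_K/2$, so

$$h\sum_{k\in S_0}A_k\le\ell(0)-\ell(-h)\le h\Lambda_K/2+K\log2 .$$

Since $A_k\ge\hat a$, this gives $|S_0|=o(K)$. The same argument on $[KT_s,KT_s+h]$ gives $|S_1^c|=o(K)$. Thus $\mathcal K=S_1\setminus S_0$ omits only $o(K)$ indices. By (17) and Cauchy–Schwarz, $\max_kx_k(\mathcal K^c)=o(K)$.

*Step 3: moving one index.* By (3), for $k\notin S$,

$$\ell_{S\cup\{k\}}(t)-\ell_S(t)=A_k(t-\tau_k)-x_k(S)+y_k(S^c).$$

Let $k\in\mathcal K$. This difference is nonpositive for $(S,t)=(S_0,-h)$ and nonnegative for $(S_1\setminus\{k\},KT_s+h)$. Subtracting eliminates $\tau_k$:

$$A_k(KT_s+2h)\ge x_k(S_1)+y_k(S_0^c)-x_k(S_0)-y_k(S_1^c).$$

By monotonicity, uniformly in $k\in\mathcal K$,

$$x_k(\mathcal K)+y_k(\mathcal K)\le A_k(KT_s+2\sqrt K)+o(K).\tag{18}$$

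*Step 4: conclusion.* We have $x_k(\mathcal K)=KU(A_k)+o(K)$ and $y_k\ge0$. Every point of $\operatorname{supp}\mu$ is a limit of amplitudes indexed by $\mathcal K$. So $U(a)\le aT_s$ on the support.

For a fixed-axis modulator, $\Theta_S$ is diagonal. If $\mathcal A$ indexes a most frequent axis, then $|\mathcal A|\ge K/d$. For $k\in\mathcal K\cap\mathcal A$,

$$y_k(\mathcal K)=x_k(\mathcal K\cap\mathcal A)\ge KU(A_k)/d-o(K).$$

So $(1+1/d)U(a)\le aT_s$ on the support.

Finally, $U(0)=0$, $U$ is convex on each interval outside the support, and $U$ decreases to the right of the support. Both inequalities therefore extend to all $a>0$. ∎

## Appendix B: Proof of Lemma 2

Let $\mathcal M$ be the real span of the positive measures $\nu$ on $\mathbb H$ with $G\nu\le C\operatorname{Re}\zeta$ for some $C$. It contains $\mu$ and $\omega_b$.

**Lemma 6.** *The quadratic form $\mathcal Q$ is finite and nonnegative on $\mathcal M$.*

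*Proof:* For a positive $\nu$ as above, apply Fatou's lemma to $G\nu(a)/a$ as $a\downarrow0$. This gives $\int|\xi|^{-2}\operatorname{Re}\xi\,d\nu<\infty$, so all integrals defining $\mathcal Q$ converge absolutely.

Write $\zeta=-\imath e^{u+\imath\vartheta}$ with $0<\vartheta<\pi$. The kernel of $G$ is $\sum_{j\ge1}\frac2je^{-j|u-u'|}\sin j\vartheta\sin j\vartheta'$. The symmetrised kernel of $\mathcal Q$ is therefore

$$e^{-u-u'}\sum_{j\ge1}\frac1j\Big(e^{-(j-1)|u-u'|}+e^{-(j+1)|u-u'|}\Big)\sin j\vartheta\,\sin j\vartheta' .$$

Each term is a positive semidefinite kernel. To integrate term by term, insert a factor $e^{-j\epsilon}$ and use $|\sin j\vartheta|\le j\sin\vartheta$. This replaces $|u-u'|$ by $|u-u'|+\epsilon$ in the kernel of $G$, which increases to the original kernel as $\epsilon\downarrow0$. Dominated convergence completes the proof. ∎

We use two published facts about subharmonic functions in a plane domain.

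- A sequence that is locally bounded above, and does not tend locally uniformly to $-\infty$, has a subsequence converging in $L^1_{\rm loc}$ to a subharmonic $w$. On each compact set, the upper limit of the maxima along this subsequence is at most $\max w$ [19, Sec. 3.2].
- If $w,w'$ are subharmonic and locally bounded, then $\nabla^2\max(w,w')=\nabla^2w$ as measures on $\{w>w'\}$ [20].

*Step 1: limits of singular values.* Keep the sample and the sets $\mathcal K$ of Appendix A. Let $\Theta=\Theta_{\mathcal K}$ and

$$w_r^K=K^{-1}\log\|{\wedge}^{d-r}\Theta\|,\qquad 0\le r\le d,$$

where the norm is the product of the $d-r$ largest singular values. These functions are subharmonic in $\mathbb H$, and $w_0^K\le w_r^K\le0$. Off the real axis, $w_0^K\to-U$, where $U=G\mu$ is continuous on $\mathbb H$.

Along a subsequence, $w_r^K\to w_r$ in $L^1_{\rm loc}$ and almost everywhere, with $-U\le w_r\le0$. By the Riesz decomposition, $w_r=-G\nu_r$ with $\nu_r\ge0$ in $\mathcal M$. Here $\nu_0=\mu$ and $\nu_d=0$. Put

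$$\sigma_r=\nu_{r-1}-\nu_r,\qquad U_r=G\sigma_r=w_r-w_{r-1}.$$

The ordering of the singular values gives $U_1\ge\dots\ge U_d\ge0$ almost everywhere. Averaging over shrinking discs gives it everywhere.

*Step 2: small residues.* Let $V(a)=aT_s-U(a)$, which is nonnegative by Lemma 1. We claim that, for $1\le r\le d$,

$$\nu_r\ge\mu\quad\text{on }\{a>0:U_r(a)>V(a)\}.\tag{19}$$

Let $R_k$ be the residue of $\wedge^r\Theta^{-1}$ at $A_k$, and let $\Theta'=\Theta_{\mathcal K\setminus\{k\}}$. By (2),

$$\Theta^{-1}=\Theta'^{-1}\Big(I+\frac{2A_k}{\zeta-A_k}P\Big).$$

The matrix $\Theta'(A_k)^{-1}$ stretches the range of $P$ by the factor $e^{y_k(\mathcal K)}$, and $|\det\Theta'(A_k)|=e^{-x_k(\mathcal K)}$. Since $P$ has rank one, the pole of $\wedge^r\Theta^{-1}$ is simple, and

$$\|R_k\|\le2A_ke^{y_k(\mathcal K)}\|{\wedge}^{r-1}\Theta'(A_k)^{-1}\|=2A_ke^{x_k(\mathcal K)+y_k(\mathcal K)}\|{\wedge}^{d-r+1}\Theta'(A_k)\| .\tag{20}$$

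By (18) and the bounded support, all residues are at most $e^{O(K)}$.

Let $a$ belong to the set in (19). Choose a rational $c$ with

$$aT_s+w_{r-1}(a)<c<U(a)+w_r(a).$$

On a small circle around $a$ we have $\|{\wedge}^{d-r+1}\Theta'\|\le|B_k|^{-1}\exp(Kw_{r-1}^K)$. Apply the maximum principle, the first fact above, and the upper semicontinuity of $w_{r-1}$. With (18) and (20), they give a smaller disc $\mathcal D\ni a$, with rational centre and radius, such that $\|R_k\|\le e^{cK}$ whenever $A_k\in\mathcal D$ and $K$ is large.

The function

$$H_K={\wedge}^r\Theta^{-1}-\sum_{A_k\in\mathcal D}\frac{R_k}{\zeta-A_k}=I+\sum_{A_k\notin\mathcal D}\frac{R_k}{\zeta-A_k}$$

is holomorphic in $\mathcal D$ and locally at most $e^{O(K)}$ there. The functions $\max(K^{-1}\log\|H_K\|,c)$ are thus subharmonic and locally uniformly bounded in $\mathcal D$. The subtracted sum has norm at most $Ke^{cK}/|\operatorname{Im}\zeta|$, so they converge almost everywhere to $\max(U+w_r,c)$. This limit has a nonnegative Laplacian, that is,

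$$\nabla^2\max(w_r,c-U)\ge-\nabla^2U=2\pi\mu\quad\text{in }\mathcal D .$$

By the second fact, $\nu_r\ge\mu$ on $\mathcal D\cap\{w_r>c-U\}$. This set contains $a$, and there are countably many pairs $(\mathcal D,c)$. This proves (19).

*Step 3: summation.* Put $U_{d+1}=0$. By (19), $\mu-\nu_r\le\mathbf 1_{\{U_r\le V\}}\mu$. Summation by parts gives

$$\sum_r\mathcal Q(\sigma_r)=\sum_r\int\frac{U_r-U_{r+1}}{|\zeta|^2}\,d(\mu-\nu_r)\le\int\sum_{r:\,U_r\le V}\frac{U_r-U_{r+1}}{a^2}\,d\mu\le\int\frac V{a^2}\,d\mu ,$$

where the last sum telescopes. Since $\sum_r\sigma_r=\mu$, Lemma 6 and Cauchy–Schwarz give $\sum_r\mathcal Q(\sigma_r)\ge\mathcal Q(\mu)/d$. Therefore $\mathcal Q(\mu)/d\le T_s\mathbb E[A^{-1}]-\mathcal Q(\mu)$, which is (11). ∎

## Appendix C: Proof of Theorem 3

We first bound $\Pi_k$ at a time $t=jT_s$, with $j\in\mathbb Z$ far from $k$. The solitons far from $j$ are handled by the pole-flipping device of [16], and the near ones by a crude estimate. All bounds are independent of the phases, and hence of $z$. Constants $c,C$ depend only on $\mu,n,T_s$. Let $\delta=\hat a(T_s-T_n^*)/5$.

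*Step 1: the far solitons.* For an integer $r\ge1$, define subsets of $[K]$ by

$$\mathcal L=\{l<j-r\},\qquad\mathcal R=\{l>j+dr\},\qquad\mathcal F=\mathcal L\cup\mathcal R .$$

Set $(\alpha_l,\alpha_l')=(0,\iota_l)$ on $\mathcal L$ and $(\iota_l,0)$ on $\mathcal R$. Let $\Delta$ be diagonal with entries $\Delta_\alpha=\prod_{l\in\mathcal F:\,\alpha_l=\alpha}B_l$, and let $\Psi=\chi_{\mathcal F}\Delta^{-1}$. Then $\det\Psi=1$ and $\Psi(-\bar\zeta)^*=\Psi(\zeta)^{-1}$.

Drop the index $l$ on $\alpha_l,\alpha_l'$. The condition $\chi_{\mathcal F}(A_l)v_l=0$ says that, near $A_l$,

$$\Psi=\hat\Psi\Big(I+\frac{\gamma_l\,e_{\alpha'}e_\alpha^T}{\zeta-A_l}\Big),\qquad \gamma_l=-\frac{(v_l)_{\alpha'}\,\Delta_{\alpha'}(A_l)}{(v_l)_\alpha\,\partial_\zeta\Delta_\alpha(A_l)},\tag{21}$$

with $\hat\Psi$ holomorphic and invertible. Put $u_l=\hat\Psi(A_l)e_{\alpha'}$ and $\tilde u_l=(\hat\Psi(A_l)^*)^{-1}e_\alpha$. The symmetry of $\Psi$ determines its poles at $-A_l$, and

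$$\Psi=I+\sum_{l\in\mathcal F}\Big(\frac{\gamma_lu_le_{\alpha_l}^T}{\zeta-A_l}+\frac{\bar\gamma_l\tilde u_le_{\alpha_l'}^T}{\zeta+A_l}\Big).\tag{22}$$

Here $u_l$ is the value of $\Psi e_{\alpha_l'}$ at $A_l$, and $\tilde u_l$ is the value of $\Psi e_{\alpha_l}$ at $-A_l$. By (21), the residue of $\chi_{\mathcal F}J\chi_{\mathcal F}^{-1}=\Psi J\Psi^{-1}$ at $A_l$ is $\pm\gamma_lu_l\tilde u_l^*$.

*Step 2: the size of $\gamma_l$.* Write $|\gamma_l|=2A_l\kappa_l$. Substituting (12) into (21) gives

$$\log\kappa_l=-A_lT_s|l-j|+\begin{cases}\displaystyle\sum_{j-r\le i<l}\log\beta_{li}+\sum_{j+dr<i<l,\ i\equiv l}\log\beta_{li},&l\in\mathcal R,\\[3ex] \displaystyle\sum_{l<i<j-r}\log\beta_{li}+\sum_{l<i\le j+dr,\ i\equiv l}\log\beta_{li},&l\in\mathcal L,\end{cases}$$

with $i\in[K]$ throughout. In both cases there are at most $(1+1/d)|l-j|$ terms, because $r$ cancels for this asymmetric choice of $\mathcal L$ and $\mathcal R$. By (10),

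$$\mathbb E[\log\kappa_l\mid A_l]\le-A_l(T_s-T_n^*)|l-j|\le-5\delta|l-j| .$$

Given $A_l$, the $\beta_{li}$ are independent, and each occurs at most twice. Put $\epsilon_l=e^{-\delta|l-j|}$. By (9) and the Chernoff bound, $\mathbb P[\kappa_l>\epsilon_l^4]\le e^{-c|l-j|}$. By Markov's inequality, $\mathbb P[\beta_{li}>1/(\epsilon_l\epsilon_i)]\le C_0\sqrt{\epsilon_l\epsilon_i}$. Outside an event of probability $Ce^{-cr}$, we therefore have

$$\kappa_l\le\epsilon_l^4,\qquad\beta_{li}\le\frac1{\epsilon_l\epsilon_i}\qquad(l,i\in\mathcal F,\ i\ne l).\tag{23}$$

Assume (23), and let $g_l=\max(\|u_l\|,\|\tilde u_l\|)$. Evaluating the appropriate columns of (22) at $\pm A_l$ gives

$$g_l\le1+4\epsilon_l^{-1}\sum_{i\in\mathcal F}\epsilon_i^3g_i .$$

For $r$ larger than a constant, $4\sum_{\mathcal F}\epsilon_i^2\le1/2$, and hence $\max_l\epsilon_lg_l\le2$. The residue of $\Psi J\Psi^{-1}$ at $A_l$ then has norm at most $8A_l\epsilon_l^2$.

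*Step 3: the near solitons.* Choose $\eta>0$ with $\eta d<1$ and $\eta n\log C_0\le\delta/4$. Take $r=\lfloor\eta|k-j|\rfloor$, so that $k\in\mathcal F$. The matrix $\chi$ is obtained from $\chi_{\mathcal F}$ by at most $nr+1$ further factors (2). On (23), this gives

$$\|\Pi_k\|\le8A_k\epsilon_k^2\prod_{i\notin\mathcal F}\beta_{ki}.$$

By (9), the product exceeds $1/\epsilon_k$ with probability at most $C_0^{nr+1}\epsilon_k^{1/2}\le C_0\epsilon_k^{1/4}$. Consequently

$$\sup_z\|\Pi_k(z,jT_s)\|\le8A_ke^{-\delta|k-j|}\tag{24}$$

fails with probability at most $Ce^{-c|k-j|}$. Let $N_k$ be the least integer $N\ge0$ such that (24) holds for all $|j-k|\ge N$. Then $\mathbb P[N_k>N]\le Ce^{-cN}$.

*Step 4: all times.* By (5), $\partial_t\Pi_k=[A_kJ+Q,\Pi_k]$. The matrix $\Pi_k$ has rank at most one, so its operator and Frobenius norms agree. Since $Q$ is anti-Hermitian,

$$\|\Pi_k(z,t)\|\le e^{A_k|t-t'|}\|\Pi_k(z,t')\| .$$

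For any $t$ there is a $j$ with $|j-k|\ge\max(N_k,|t/T_s-k|)$ and $|t-jT_s|\le(N_k+1)T_s$. Together with $\|\mathbf s_k\|\le2\|\Pi_k\|$, this proves (13) with

$$c=\delta/T_s,\qquad L_k=\log(1+16A_k)+A_k(N_k+1)T_s .$$

The bound on $\mathbb E[L_k^2]$ follows from Cauchy–Schwarz.

For $t\le0$, (8) and (13) give $\|\mathbf q\|\le e^{-c|t|}\sum_ke^{L_k-ckT_s}$. By Chebyshev's inequality and a union bound, $\max_k(L_k-ckT_s/2)>x$ has probability $O(1/x)$, uniformly in $K$. The energy in $t\le0$ is thus bounded in probability, uniformly in $z$. The region $t\ge KT_s$ is treated in the same way. ∎

## Appendix D: Proof of Theorem 5

Fix $K,Z,\mathcal H$. Write $\sigma=\sigma_N$ and $\lambda=\log(1/\sigma)$, and let $\mathbf q^0$ be the noiseless solution. Error terms may depend on $K,Z,\mathcal H$.

*Step 1: linearisation.* The stochastic convolution

$$\Xi(z)=-\imath\int_0^ze^{\imath(z-z')\partial_t^2/2}\mathcal H\mathbf n\,dz'$$

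is a continuous Gaussian process in $H^1$. Let $\mathcal G$ be the event

$$\max_kA_k\le\lambda^{1/10},\qquad\min_{k\ne l}|A_k-A_l|\ge\lambda^{-2},\qquad\sup_{z\le Z}\|\Xi(z)\|_{H^1}\le\lambda .$$

Its complement has probability $O(\lambda^{-2})$.

By (7), $\|\mathbf q^0_t\|_2^2\le\|\mathbf q^0\|_4^4\le\|\mathbf q^0\|_2^3\|\mathbf q^0_t\|_2$. So $\|\mathbf q^0\|_{H^1}^2=O(\lambda^{3/10})$ on $\mathcal G$. Since $H^1$ is an algebra, Gronwall's inequality in the mild form of (1) loses only a factor $\exp O(\lambda^{3/10})=\sigma^{-o(1)}$. For small $\sigma$, the solution therefore reaches $Z$ on $\mathcal G$, and

$$\mathbf y=\mathbf q^0(Z)+\sqrt D\,\mathbf u+O(\sigma^{2-o(1)}),\qquad\|\mathbf u\|_{H^1}\le\sigma^{-o(1)}.\tag{25}$$

Here the error is measured in $H^1$, and $\mathbf u$ is the value at $Z$ of the linearised solution driven by $\mathcal H\mathbf n$.

*Step 2: the eigenvalues.* By (5), the inverse of $\partial_t-\zeta(J-\frac12I)-Q$ at $\mathbf q^0$ has kernel

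$$e^{-\zeta|t-t'|/2}\,\chi(t)\big(\mathbf 1_{\{t>t'\}}I-J\big)\chi(t')^{-1}.$$

Its norm is at most $4/(\operatorname{Re}\zeta\prod_k|B_k(\zeta)|)$. On $\mathcal G$, this is at most $\sigma^{-o(1)}$ for $\operatorname{Re}\zeta\ge\hat a/2$ outside the discs of radius $\lambda^{-2}/3$ about the $A_k$.

The pole at $A_k$ is simple, with a rank-one residue whose diagonal is $-\Pi_k$. By the perturbation theory of simple eigenvalues [21], the first-order change of this eigenvalue is $-\int\operatorname{tr}(\Pi_k\,\delta Q)\,dt$. By (8), its real part is $\operatorname{Re}\langle\mathbf s_k,\delta\mathbf q\rangle$.

The perturbation in (25) has operator norm at most $\sigma^{1-o(1)}$. On $\mathcal G$, problem (6) for $\mathbf y$ thus has exactly $K$ eigenvalues with real part above $\hat a/2$, one in each disc. Their real parts are

$$A_k+\sigma\xi_k+O(\sigma^{2-o(1)}),\qquad\sigma\xi_k=\sqrt D\operatorname{Re}\langle\mathbf s_k(Z),\mathbf u\rangle .\tag{26}$$

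The noiseless flow conserves eigenvalues. Hence $\operatorname{Re}\langle\mathbf s_k(z),\cdot\rangle$ is constant along solutions of the unforced linearised equation. Duhamel's formula gives

$$\sigma\xi_k=\sqrt D\int_0^Z\operatorname{Re}\langle\mathbf s_k(z),-\imath\mathcal H\mathbf n\rangle\,dz .$$

Given $\mathbf A$, the variable $\xi_k$ is therefore a centred Gaussian. By (13), its variance is at most

$$\frac1Z\int_0^Z\|\mathbf s_k(z)\|_{2}^2\,dz\le\frac{e^{2L_k}}c.\tag{27}$$

This bound is the source of the uniformity in $K$ and $Z$.

*Step 3: the order of the symbols.* Let $\varsigma$ be the permutation that sorts $\mathbf A$. The waveform $\mathbf q^0(Z)$ determines the set of pairs $(A_k,\tau_k)$. Suppose that another ordering produced the same pairs. Some amplitude $a$ would then occupy different slots $k\ne k'$ in the two orderings. By (12), $e^{2a(k-k')T_s}$ would equal a rational function of $a$ determined by the other amplitudes. This equation has at most countably many solutions, so the event has probability zero.

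Thus $\varsigma$ is almost surely a function of $\mathbf q^0(Z)$. Now $\mathbf y\to\mathbf q^0(Z)$ in probability, and mutual information is lower semicontinuous under weak convergence [22]. Hence $H(\varsigma\mid\mathbf y)\to0$.

*Step 4: the information.* Form $\hat{\mathbf A}$ by arranging, according to $\varsigma$, the real parts above $\hat a/2$ of the eigenvalues of $\mathbf y$, clipped to $[0,1/\sigma]$. Put $\hat{\mathbf A}=0$ if their number is not $K$. Then

$$I(\mathbf A;\mathbf y)\ge I(\mathbf A;\hat{\mathbf A})-H(\varsigma\mid\mathbf y).$$

Bound the conditional entropy of each $A_k$ using a Cauchy density of scale $\sigma$ centred at $\hat A_k$. With $h(A)$ the differential entropy of $\mu$, which is finite,

$$I(\mathbf A;\hat{\mathbf A})\ge Kh(A)-K\log(\pi\sigma)-\sum_k\mathbb E\log\Big(1+\frac{(\hat A_k-A_k)^2}{\sigma^2}\Big).$$

Off $\mathcal G$, the logarithm is $O(\lambda+\log(1+A_k))$ and contributes $o(1)$. On $\mathcal G$, it is $\log(1+\xi_k^2)+o(1)$ by (26). By Jensen's inequality and (27),

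$$\mathbb E\log(1+\xi_k^2)\le\log(1+1/c)+2\,\mathbb E[L_k].$$

By Theorem 3, this is bounded in terms of $\mu,n,T_s$ alone. Since $-\log\sigma=\frac12\log\rho-\frac12\log\mathbb E[A]$, the theorem follows. ∎

## References

[1] N. A. Shevchenko, S. A. Derevyanko, J. E. Prilepsky, A. Alvarado, P. Bayvel, and S. K. Turitsyn, "Capacity lower bounds of the noncentral chi-channel with applications to soliton amplitude modulation," arXiv:1609.02318.

[2] A. Hasegawa and T. Nyu, "Eigenvalue communication," *J. Lightw. Technol.*, vol. 11, 1993.

[3] M. I. Yousefi and F. R. Kschischang, "Information transmission using the nonlinear Fourier transform, Part III: Spectrum modulation," arXiv:1302.2875.

[4] E. Meron, M. Feder, and M. Shtaif, "On the achievable communication rates of generalized soliton transmission systems," arXiv:1207.0297.

[5] A. Buchberger, A. Graell i Amat, V. Aref, and L. Schmalen, "Probabilistic eigenvalue shaping for nonlinear Fourier transform transmission," arXiv:1712.08467.

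[6] A. Span, V. Aref, H. Bülow, and S. ten Brink, "Time-bandwidth product perspective for multi-soliton phase modulation," arXiv:1812.04443.

[7] P. Kazakopoulos and A. L. Moustakas, "Spectral efficiency expression for the non-linear Schrödinger channel in the low noise limit using scattering data," arXiv:2502.17702.

[8] C. Desem and P. L. Chu, "Reducing soliton interaction in single-mode optical fibres," *IEE Proc. J*, vol. 134, 1987.

[9] S. G. Evangelides, L. F. Mollenauer, J. P. Gordon, and N. S. Bergano, "Polarization multiplexing with solitons," *J. Lightw. Technol.*, vol. 10, 1992.

[10] G. El and A. Tovbis, "Spectral theory of soliton and breather gases for the focusing nonlinear Schrödinger equation," *Phys. Rev. E*, vol. 101, 052207, 2020.

[11] A. Gelash, D. Agafontsev, V. Zakharov, G. El, S. Randoux, and P. Suret, "Bound state soliton gas dynamics underlying the spontaneous modulational instability," *Phys. Rev. Lett.*, vol. 123, 234102, 2019.

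[12] A. Kuijlaars and A. Tovbis, "On minimal energy solutions to certain classes of integral equations related to soliton gases for integrable systems," *Nonlinearity*, vol. 34, 2021.

[13] B. Doyon, "Where solitons are in a KdV soliton gas," arXiv:2605.18093.

[14] T. Congy, G. A. El, G. Roberti, A. Tovbis, S. Randoux, and P. Suret, "Statistics of extreme events in integrable turbulence," arXiv:2307.08884.

[15] P. D. Lax and C. D. Levermore, "The small dispersion limit of the Korteweg–de Vries equation. I," *Commun. Pure Appl. Math.*, vol. 36, 1983.

[16] P. Deift, S. Kamvissis, T. Kriecherbauer, and X. Zhou, "The Toda rarefaction problem," *Commun. Pure Appl. Math.*, vol. 49, 1996.

[17] S. V. Manakov, "On the theory of two-dimensional stationary self-focusing of electromagnetic waves," *Sov. Phys. JETP*, vol. 38, 1974.

[18] J. Yang, *Nonlinear Waves in Integrable and Nonintegrable Systems*. SIAM, 2010.

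[19] L. Hörmander, *Notions of Convexity*. Birkhäuser, 1994.

[20] E. Bedford and B. A. Taylor, "Fine topology, Šilov boundary, and $(dd^c)^n$," *J. Funct. Anal.*, vol. 72, 1987.

[21] T. Kato, *Perturbation Theory for Linear Operators*, 2nd ed. Springer, 1976.

[22] E. C. Posner, "Random coding strategies for minimum entropy," *IEEE Trans. Inf. Theory*, vol. 21, 1975.
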